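# Online Structured Sparse Learning from Cost Values: The Squared Condition Number Is the Exact Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structured sparse learning is a main application of online nonsubmodular minimization. The known regret guarantees depend on a weak supermodularity parameter that can vanish even when the loss is almost perfectly conditioned. We determine which guarantees hold in terms of the condition number $\kappa$ of the loss, for $\alpha$-weakly DR-submodular penalties. Consider a benchmark that pays $a$ times the penalty of the best support and collects $b$ times its gain in fit. If penalty and gain are observed separately, this benchmark is attainable if and only if $a/b\ge\kappa^2/\alpha$, under both full information and bandit feedback. Our algorithms are efficient and handle delays. For submodular penalties, the lower bound holds even if the penalty is known and computation is unlimited. If only the net cost of an unknown penalty and gain is observed, no such benchmark is attainable for any $\kappa>1$. The lower bounds rest on a criterion for realizing a set function as the gain of a well-conditioned convex loss.

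## 1 Introduction

Many learning systems must commit to a set of features before the data arrive. In round $t$, an agent selects a support $S^t\subseteq[n]$ and pays a structured penalty $F_t(S^t)$. A model is then fitted on that support, which lowers a convex loss $\ell_t$ by
$$h_t(S^t)=\ell_t(0)-\min_{\operatorname{supp}(x)\subseteq S^t}\ell_t(x).$$
The cost $f_t=F_t-h_t$ is generally not submodular.

This problem is the first motivating example of Lin, Pacchiano, Yu and Jordan (2022) and the subject of their experiments. Building on El Halabi and Jegelka (2020), they compete with $\sum_t(F_t(S)/\alpha-\beta h_t(S))$ using only values of the costs. Here $F_t$ is $\alpha$-weakly DR-submodular and $h_t$ is $\beta$-weakly DR-supermodular.

The parameter $\beta$ is fragile. For $0<\epsilon<1$, the loss
$$\ell(x)=x_1^2+x_2^2+2\epsilon x_1x_2-2x_1-2\epsilon x_2$$
has condition number $(1+\epsilon)/(1-\epsilon)$ and is minimized at $(1,0)$. The second feature gains $\epsilon^2$ alone and nothing after the first. Hence no $\beta>0$ is valid, however small $\epsilon$ is. This suggests the following question:

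> **What can an agent that observes only values guarantee in terms of the condition number of the loss?**

**Contribution.** We answer this question exactly for benchmarks $\sum_t(aF_t(S)-bh_t(S))$ with $a\ge1\ge b>0$.

1. When penalty and gain are observed separately, every benchmark with $a/b\ge\kappa^2/\alpha$ is attainable, including the one with $b=1$. For bounded costs and total delay $D$, the regret is $O(\kappa^2\sqrt{n(T+D)})$ under full information and $O(\kappa^{4/3}nT^{2/3}+\kappa^2\sqrt{nD})$ under bandit feedback.
2. If $a/b<\kappa^2/\alpha$, every agent suffers linear regret unless it uses exponentially many rounds or queries. For $\alpha=1$, this holds for a fixed and known penalty made of the cardinality and a matroid rank function.
3. If only $f_t$ is observed and the penalty is unknown, no pair $(a,b)$ is attainable, even for modular penalties and $\kappa$ arbitrarily close to one.

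The second item is our main result. For cardinality constraints, a quadratic dependence on $\kappa$ turned out to be a defect of particular algorithms, and Axiotis and Sviridenko (2021) reduced it to a linear one. With a structured penalty and value feedback, no algorithm can remove the square. Values do not distinguish a feature with a large gradient and high curvature from one with a small gradient and low curvature. A group of the first kind can gain $\kappa$ times the sum of its individual gains, while a group of the second kind can gain $1/\kappa$ times that sum.

**Notation.** We write $\chi_S$ for the indicator vector of $S$, $x(S)=\sum_{i\in S}x_i$, and $f(B\mid A)=f(A\cup B)-f(A)$. The norm $\|\cdot\|$ is Euclidean, $\Pi_X$ is the projection onto $X$, and $s_+=\max\{s,0\}$.

## 2 Related Work

Hazan and Kale (2012) introduced online submodular minimization through the Lovász extension and threshold rounding. El Halabi and Jegelka (2020) proved the offline $(1/\alpha,\beta)$ guarantee. They also showed that a smooth, strongly convex loss with a random linear term has $\beta>0$ almost surely, which gives no lower bound on $\beta$ in terms of $\kappa$. Lin et al. (2022) obtained the online guarantee, and Yang, Wan and Zhang (2025) improved its dependence on delays for the same benchmark. Our handling of delays is standard; see Quanrud and Khashabi (2015) and, for bandit feedback, Ryabchenko, Attias and Roy (2026).

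A second line of work studies sparse optimization through conditioning. Das and Kempe (2011) and Elenberg et al. (2018) related conditioning to approximate submodularity, and Proposition 3.1(ii) comes from their arguments. Kale et al. (2017) used weak supermodularity for online sparse regression, with a sparsity overhead logarithmic in $T$. Using gradients, Axiotis and Sviridenko (2021) obtained an offline overhead of $O(\kappa)$. They also proved a quadratic lower bound for one local search method. Lin, Mirrokni and Woodruff (2026) ruled out overhead $\kappa^{1-\gamma}$ in polynomial time under a small-set expansion hypothesis. These results concern cardinality and allow restricted condition numbers. We are not aware of an earlier quadratic lower bound that applies to all algorithms.

Our lower bounds hide a planted set, as do those of Feige, Mirrokni and Vondrák (2011) and Svitkina and Fleischer (2011). The known penalty uses the matroid construction of Balcan and Harvey (2018). The losses are obtained from the interpolation theorem of Taylor, Hendrickx and Glineur (2017).

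## 3 Preliminaries and Technical Background

### 3.1 Penalties and gains

A *penalty* is a nondecreasing set function $F$ with $F(\emptyset)=0$ that is $\alpha$-weakly DR-submodular for a given $\alpha\in(0,1]$:
$$F(i\mid A)\ge\alpha F(i\mid B)\qquad\text{for all }A\subseteq B,\ i\notin B.$$
A *loss* is an $m$-strongly convex, $M$-smooth function $\ell$ with $M/m\le\kappa$. Throughout, $\kappa>1$. We denote its minimizer among vectors supported on $S$ by $x^S$, and its *gain* by $h(S)=\ell(0)-\ell(x^S)$. In the upper bounds each $x_i$ may be a block of variables. In the lower bounds it is a scalar.

**Example 3.1 (Sparse regression).** For $\ell(x)=\|Ax-y\|^2$, one can take $\kappa$ to be the condition number of $A^\top A$. Ridge-regularized logistic losses are also covered.

**Example 3.2 (Variance reduction).** For a covariance matrix $\Sigma$ and noise variance $\sigma^2$, let $\ell(X)=\operatorname{tr}(X^\top(\Sigma+\sigma^2I)X)-2\operatorname{tr}(\Sigma X)$, with the rows of $X$ as blocks. Its gain is the variance reduction used in batch Bayesian optimization, and $M/m\le1+\lambda_{\max}(\Sigma)/\sigma^2$.

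### 3.2 Modular approximations

We use two known facts, proved in Appendix A for completeness. The first is due to El Halabi and Jegelka (2020).

**Proposition 3.1.**

*(i) Let $\pi$ be a permutation, $A_i=\{\pi(1),\dots,\pi(i)\}$ and $p_{\pi(i)}=F(A_i)-F(A_{i-1})$. Then $p(O)\le F(O)/\alpha$ for every $O\subseteq[n]$.*

*(ii) For disjoint $K,B\subseteq[n]$,*
$$\frac1{2M}\sum_{i\in B}\|\nabla_i\ell(x^K)\|^2\le h(B\mid K)\le\frac1{2m}\sum_{i\in B}\|\nabla_i\ell(x^K)\|^2,\tag{1}$$
*and consequently*
$$\kappa^{-1}\sum_{i\in B}h(i\mid K)\le h(B\mid K)\le\kappa\sum_{i\in B}h(i\mid K).\tag{2}$$

### 3.3 Online structured sparse learning

An oblivious adversary fixes penalties $F_t$, losses $\ell_t$ and integer delays $d_t\ge0$, with $F_t([n])+h_t([n])\le L$ and $\sum_td_t\le D$. The agent knows $\kappa,L,T,D$. Information about round $t$ arrives at the end of round $t+d_t$.

Let $S_\star$ minimize $\sum_tf_t$. For $a\ge1\ge b>0$, define
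$$R^{a,b}(T)=\sum_{t=1}^Tf_t(S^t)-\sum_{t=1}^T\bigl(aF_t(S_\star)-bh_t(S_\star)\bigr).$$
The choice $(a,b)=(1/\alpha,\beta)$ gives the $(\alpha,\beta)$-regret of Lin et al. (2022).

Under *full information*, the agent may evaluate any sets once the information arrives. Under *bandit feedback*, only $S^t$ is evaluated. An evaluation is *itemized* if it returns $(F_t(S),h_t(S))$ and *net* if it returns $f_t(S)$. The two are equivalent when the penalty is known, as it is when the agent chooses its own regularizer.

We call $(a,b)$ *attainable* if, without delays, some agent using $\operatorname{poly}(n,T)$ evaluations has $\mathbb E R^{a,b}(T)\le L\operatorname{poly}(n)T^{1-\epsilon}$ for some $\epsilon>0$. No limit is placed on computation.

## 4 Online Anchored Approximation Algorithm

Earlier algorithms linearize the whole cost along one chain of sets. We do this only for the penalty, and linearize the gain at a single *anchor* set. The iterate may leave the unit cube, and the anchor consists of the coordinates that are at least one. Every rounded set contains the anchor, so the anchor's gain cancels in the comparison with the benchmark. Proofs are in Appendix B.

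### 4.1 Full information setting

**Algorithm 1 (Anchored Gradient Descent).** Given $\eta>0$, for $t=1,\dots,T$:

1. Set $z^t=\Pi_{[0,\kappa^2]^n}\bigl(-\eta\sum_{s:\,s+d_s<t}g^s\bigr)$.
2. Sort $z^t_{\pi(1)}\ge\dots\ge z^t_{\pi(n)}$. Let $A_i^t=\{\pi(1),\dots,\pi(i)\}$ and $K^t=\{i:z_i^t\ge1\}$.
3. Draw $\tau$ uniformly from $(0,1]$ and play $S^t=\{i:z_i^t\ge\tau\}$.
4. When the information about round $t$ arrives, set
$$g^t_{\pi(i)}=F_t(A_i^t)-F_t(A_{i-1}^t)-\kappa^{-1}h_t(K^t\cup\{\pi(i)\})+\kappa^{-1}h_t(K^t).\tag{3}$$

**Theorem 4.1.** *Let $a/b\ge\kappa^2/\alpha$ and $\eta=(\kappa^2/L)\sqrt{n/(2T+3D)}$. Algorithm 1 uses $O(n)$ itemized evaluations per round and satisfies*
$$\mathbb E R^{a,b}(T)\le\kappa^2L\sqrt{n(2T+3D)}.$$

**Remark 4.2.** With $b=1$, the agent's fitted loss plus penalty matches, up to the regret, the fitted loss of $S_\star$ plus $\kappa^2/\alpha$ times its penalty. The algorithm does not need $\alpha$. The guarantee does not subsume the $(1/\alpha,\beta)$ guarantee, which is stronger when $\beta$ is large and the conditioning is poor.

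### 4.2 Bandit feedback setting

**Algorithm 2 (Bandit Anchored Gradient Descent).** Given $\eta>0$ and $\mu\in(0,1]$, perform steps 1–2 of Algorithm 1 with $\hat g^s$ in place of $g^s$. Then:

- With probability $1-\mu$, play as in step 3 and set $\hat g^t=0$.
- Otherwise, choose uniformly an index $i$ and one of the four signed terms in (3), and play the set appearing in that term. When the feedback arrives, set $\hat g^t_{\pi(i)}$ to $4n/\mu$ times that term and all other coordinates to zero.

**Theorem 4.3.** *Let $a/b\ge\kappa^2/\alpha$, $\mu=\min\{1,\kappa^{4/3}nT^{-1/3}\}$ and $\eta=(\kappa^2/L)\sqrt{n/(32n^2T/\mu+3D)}$. Under itemized bandit feedback, Algorithm 2 satisfies*
$$\mathbb E R^{a,b}(T)\le7\kappa^{4/3}LnT^{2/3}+\kappa^2L\sqrt{3nD}.$$

**Remark 4.4.** For a known penalty, Algorithm 2 uses exactly the bandit feedback of Lin et al. (2022).

## 5 Limits of Value Feedback

We now show that the threshold cannot be lowered and that itemized evaluations are necessary. Proofs are in Appendices C and D.

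### 5.1 Realizing a set function as a gain

The next proposition lets us design hard instances combinatorially. In it, $\omega_i(S)$ is the share of the gain credited to element $i$, and $v_i(S)$ plays the role of a squared gradient.

**Proposition 5.1.** *For every $1\le\lambda<\kappa$ there is $\varepsilon_0>0$, independent of $n$, with the following property. Let $\omega_i(S),v_i(S)>0$ be given for all $i\in[n]$ and $S\subseteq[n]$. Suppose that*
$$\omega_i(S)\le v_i(S)\le\lambda\,\omega_i(S),\tag{4}$$
*and that whenever $S'=S\cup\{j\}$ with $j\notin S$,*
$$\sum_{i\in S}|\omega_i(S')-\omega_i(S)|+\sum_{i=1}^n|v_i(S')-v_i(S)|\le\varepsilon_0\min_{A\subseteq[n]}\omega_j(A).\tag{5}$$
*Then $h(S)=\sum_{i\in S}\omega_i(S)$ is exactly the gain of a loss on $\mathbb R^n$ with condition number at most $\kappa$.*

### 5.2 Itemized evaluations

**Theorem 5.2.** *Suppose that $a/b<\kappa^2/\alpha$. There is $c>0$ such that the following holds for all sufficiently large $n$. For every randomized agent whose rounds and itemized evaluations total at most $e^{cn}$, there is a pair $(F,\ell)$ which, repeated in every round without delay, forces*
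$$\mathbb E R^{a,b}(T)\ge cLT.$$
*If $\alpha=1$, then $F$ is a positive combination of $|S|$ and a matroid rank function. In that case $F$ does not depend on the agent and may be disclosed in advance.*

**Remark 5.3.** Theorems 4.1, 4.3 and 5.2 show that $(a,b)$ is attainable with itemized evaluations exactly when $a/b\ge\kappa^2/\alpha$. The lower bound permits evaluations before the first round, so it also applies offline.

**Remark 5.4.** The square is caused by the feedback. Given gradients and $M$, replace the gain part of (3) by $-\|\nabla_{\pi(i)}\ell_t(x^{K^t})\|^2/(2M)$. Using (1) in place of (2), the proof of Theorem 4.1 goes through with $\kappa$ in place of $\kappa^2$. This agrees with the linear dependence known for cardinality.

### 5.3 Net evaluations

**Theorem 5.5.** *Fix any $\kappa>1$ and $a\ge1\ge b>0$. There is $c>0$ such that the following holds for all sufficiently large even $n$. For every randomized agent whose rounds and net evaluations total at most $e^{cn}$, there is a pair $(F,\ell)$ with $F$ modular which, repeated in every round without delay, forces $\mathbb E R^{a,b}(T)\ge cLT$.*

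**Remark 5.6.** The algorithms of El Halabi and Jegelka (2020), Lin et al. (2022) and Yang et al. (2025) use only net evaluations. No sharper analysis of them can therefore replace $\beta$ by a positive function of $\kappa$.

## 6 Concluding Remarks

The exact threshold for online structured sparse learning from itemized values is $\kappa^2/\alpha$, while net values alone admit no guarantee in terms of $\kappa$. Our hard losses are general smooth, strongly convex functions, so the lower bounds do not settle the special case of least squares. Our upper bounds use global conditioning, and we do not claim that their regret rates are optimal. It would be interesting to determine the threshold for least squares under bandit feedback, and for specific penalties such as the range function.

## References

- K. Axiotis and M. Sviridenko. Sparse convex optimization via adaptively regularized hard thresholding. *JMLR*, 2021.
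- M.-F. Balcan and N. Harvey. Submodular functions: Learnability, structure, and optimization. *SIAM J. Comput.*, 2018.
- A. Das and D. Kempe. Submodular meets spectral: Greedy algorithms for subset selection, sparse approximation and dictionary selection. *ICML*, 2011.
- M. El Halabi and S. Jegelka. Optimal approximation for unconstrained non-submodular minimization. *ICML*, 2020.
- E. Elenberg, R. Khanna, A. Dimakis and S. Negahban. Restricted strong convexity implies weak submodularity. *Ann. Statist.*, 2018.
- U. Feige, V. Mirrokni and J. Vondrák. Maximizing non-monotone submodular functions. *SIAM J. Comput.*, 2011.
- E. Hazan and S. Kale. Online submodular minimization. *JMLR*, 2012.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.
- S. Kale, Z. Karnin, T. Liang and D. Pál. Adaptive feature selection: Computationally efficient online sparse linear regression under RIP. *ICML*, 2017.
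- H. Lin, V. Mirrokni and D. Woodruff. The condition-number barrier in sparse least squares. arXiv:2608.02588, 2026.
- T. Lin, A. Pacchiano, Y. Yu and M. I. Jordan. Online nonsubmodular minimization with delayed costs: From full information to bandit feedback. arXiv:2205.07217, 2022.
- K. Quanrud and D. Khashabi. Online learning with adversarial delays. *NeurIPS*, 2015.
- A. Ryabchenko, I. Attias and D. Roy. A reduction from delayed to immediate feedback for online convex optimization with improved guarantees. arXiv:2602.02634, 2026.
- S. Shalev-Shwartz. Online learning and online convex optimization. *Found. Trends Mach. Learn.*, 2011.
- Z. Svitkina and L. Fleischer. Submodular approximation: Sampling-based algorithms and lower bounds. *SIAM J. Comput.*, 2011.
- A. Taylor, J. Hendrickx and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.*, 2017.
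- S. Yang, Y. Wan and L. Zhang. Online nonsubmodular optimization with delayed feedback in the bandit setting. *AAAI*, 2025.

## Appendix A. Proof of Proposition 3.1

For $\pi(i)\in O$, weak DR-submodularity gives $\alpha p_{\pi(i)}\le F(O\cap A_i)-F(O\cap A_{i-1})$. Summing proves (i).

For (ii), the loss lies between the quadratics
$$\ell(x^K)+\langle\nabla\ell(x^K),x-x^K\rangle+\tfrac s2\|x-x^K\|^2,\qquad s\in\{m,M\}.$$
Minimize all three functions over vectors supported on $K\cup B$. Since $\nabla\ell(x^K)$ vanishes on $K$, this gives (1). Comparing (1) for $B$ with (1) for its singletons gives (2). ∎

## Appendix B. Regret Analysis for Algorithms 1 and 2

### B.1 Technical lemmas

The first lemma linearizes one round. We omit the index $t$.

**Lemma B.1.** *Let $S$ be drawn as in step 3 and let $g$ be given by (3). Then $\|g\|\le L$. If $a/b\ge\kappa^2/\alpha$, then for every $O\subseteq[n]$,*
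$$\mathbb E_\tau f(S)-\bigl(aF(O)-bh(O)\bigr)\le\langle g,z-b\kappa^2\chi_O\rangle.$$

*Proof.* Write $g=p-q$, with $p$ as in Proposition 3.1(i) and $q_i=h(i\mid K)/\kappa$. Both vectors are nonnegative, and $q$ vanishes on $K$. We have $\|p\|_1=F([n])$, and (2) gives $\|q\|_1\le h([n])$. Hence $\|g\|\le L$.

The set $S$ belongs to the chain $(A_i)$, so
$$\mathbb EF(S)=\sum_ip_i\min\{z_i,1\}\le\langle p,z\rangle.$$
It also contains $K$, so (2) gives $\mathbb Eh(S)\ge h(K)+\mathbb Eq(S)=h(K)+\langle q,z\rangle$. Thus
$$\mathbb Ef(S)\le\langle g,z\rangle-h(K).$$

For the comparator, $h(O)\le h(K\cup O)\le h(K)+\kappa^2q(O)$ by (2), and $aF(O)\ge b\kappa^2p(O)$ by Proposition 3.1(i). Thus
$$aF(O)-bh(O)\ge b\kappa^2g(O)-bh(K).$$
Subtract the last two displays and use $(1-b)h(K)\ge0$. ∎

The second lemma handles noise and delays together.

**Lemma B.2.** *Suppose that $g^t$ is determined by the randomness before round $t$, and that $\hat g^t$ has conditional mean $g^t$ given that randomness. Assume $\|g^t\|\le L$ and $\mathbb E\|\hat g^t\|^2\le V^2$. Let $z^t$ be computed by step 1 from the vectors $\hat g^s$, with $\eta=\kappa^2\sqrt{n/(2TV^2+3DL^2)}$. Then for every fixed $u\in[0,\kappa^2]^n$,*
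$$\mathbb E\sum_t\langle g^t,z^t-u\rangle\le\kappa^2\sqrt{n(2TV^2+3DL^2)}.$$

*Proof.* Let $\tilde z^t=\Pi_{[0,\kappa^2]^n}(-\eta\sum_{s<t}\hat g^s)$. The standard bound for gradient descent with lazy projections (Shalev-Shwartz, 2011) is
$$\sum_t\langle\hat g^t,\tilde z^t-u\rangle\le\frac{\|u\|^2}{2\eta}+\frac\eta2\sum_t\|\hat g^t\|^2.$$
In expectation, $\hat g^t$ can be replaced by $g^t$ on the left.

Let $I_t=\{s<t:s+d_s\ge t\}$. These sets are deterministic and $\sum_t|I_t|\le D$. Projections are nonexpansive and the errors $\hat g^s-g^s$ are martingale differences, so
$$\mathbb E\|z^t-\tilde z^t\|\le\eta\bigl(L|I_t|+V\sqrt{|I_t|}\bigr).$$
Therefore $\mathbb E\langle g^t,z^t-\tilde z^t\rangle\le\frac\eta2(3L^2|I_t|+V^2)$. The total is at most
$$\frac{n\kappa^4}{2\eta}+\frac\eta2(2TV^2+3DL^2),$$
and substituting $\eta$ finishes the proof. ∎

### B.2 Proofs of Theorems 4.1 and 4.3

For Theorem 4.1, sum Lemma B.1 with $O=S_\star$ and apply Lemma B.2 with $\hat g^t=g^t$ and $V=L$.

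For Theorem 4.3, each round contributes at most $L$ to the regret, so the bound is trivial if $\mu=1$. Otherwise, note that $\hat g^t$ is unbiased and $\mathbb E\|\hat g^t\|^2\le16n^2L^2/\mu$. The values of $f_t$ lie in an interval of length $L$, so exploration adds at most $\mu LT$ to the expected cost. The two lemmas give
$$\mathbb ER^{a,b}(T)\le\mu LT+\kappa^2L\sqrt{32n^3T/\mu}+\kappa^2L\sqrt{3nD}.$$
Substitute $\mu$ and use $1+\sqrt{32}<7$. ∎

## Appendix C. Proof of Proposition 5.1

We use the theorem of Taylor, Hendrickx and Glineur (2017). For $0\le m<M$, finitely many triples $(x,G,\ell)$ are the points, gradients and values of an $m$-strongly convex, $M$-smooth function if and only if every ordered pair satisfies
$$\Delta\ell-\langle G,\Delta x\rangle\ge\frac m2\|\Delta x\|^2+\frac{\|\Delta G-m\Delta x\|^2}{2(M-m)}.$$
Here $\Delta x=x'-x$, and similarly for $G$ and $\ell$. Subtracting $\frac12\langle\Delta G,\Delta x\rangle$ from both sides shows that the two orders together are equivalent to
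$$\Bigl|\Delta\ell-\tfrac12\langle G+G',\Delta x\rangle\Bigr|\le\frac{\langle\Delta G-m\Delta x,\ M\Delta x-\Delta G\rangle}{2(M-m)}.\tag{6}$$

Choose $m<2$ and $M>2\lambda$ with $M/m=\kappa$. To each set $S$ assign
$$x_i=\frac{\omega_i(S)}{\sqrt{v_i(S)}}\,\chi_S(i),\qquad G_i=-2\sqrt{v_i(S)}\,(1-\chi_S(i)),\qquad\ell=-h(S).$$
The point $x$ is supported on $S$ and $G$ vanishes on $S$. Hence $x$ minimizes any convex interpolant among vectors supported on $S$. The empty set gives the value $0$ at the origin, so the interpolant has gain $h$. It remains to check (6).

Fix $S\ne S'$, and use primes for quantities at $S'$. Let $y$ be the restriction of $\Delta x$ to $S\triangle S'$. By (4), $y_j^2\ge\min_A\omega_j(A)/\lambda$ for $j\in S\triangle S'$. Pass from $S$ down to $S\cap S'$ and then up to $S'$, one element at a time. Summing (5) along this path gives
$$\sum_{i\in S\cap S'}|\omega_i'-\omega_i|+\|v'-v\|_1\le\varepsilon_0\lambda\|y\|^2.\tag{7}$$
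In particular, $\|\sqrt{v'}-\sqrt v\|^2\le\varepsilon_0\lambda\|y\|^2$, where roots are taken coordinatewise.

**The left side of (6).** Direct substitution gives
$$\Delta\ell-\tfrac12\langle G+G',\Delta x\rangle=\sum_{i\in S\triangle S'}\bigl(\sqrt{v_i}-\sqrt{v_i'}\bigr)|y_i|-\sum_{i\in S\cap S'}(\omega_i'-\omega_i).$$
By (7) and Cauchy–Schwarz, its absolute value is at most $(\sqrt{\varepsilon_0\lambda}+\varepsilon_0\lambda)\|y\|^2$.

**The right side of (6).** Write $\Delta x=y+e$, with $e$ supported on $S\cap S'$. On the convex set $\{0<\omega\le v\}$, both partial derivatives of $\omega^2/v$ are at most $2$ in absolute value. So (7) gives
$$\|e\|^2\le\sum_{i\in S\cap S'}|(x_i')^2-x_i^2|\le2\varepsilon_0\lambda\|y\|^2.$$

Let $H$ be diagonal, with entries $2v_i'/\omega_i'$ on $S'\setminus S$ and $2v_i/\omega_i$ elsewhere. These entries lie in $[2,2\lambda]$. Then $\Delta G=Hy+\tilde e$, where $\tilde e$ vanishes on $S\cap S'$ and equals $2(\sqrt v-\sqrt{v'})$ elsewhere. Hence $\|\tilde e\|^2\le4\varepsilon_0\lambda\|y\|^2$.

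For $\varepsilon_0\le1$, the numerator in (6) is therefore
$$\bigl\langle(H-mI)y+\tilde e-me,\ (MI-H)y+Me-\tilde e\bigr\rangle\ge\bigl((2-m)(M-2\lambda)-C\sqrt{\varepsilon_0}\bigr)\|y\|^2,$$
where $C$ depends only on $\lambda,m,M$. Since $(2-m)(M-2\lambda)>0$, inequality (6) holds for all pairs once $\varepsilon_0$ is small enough. ∎

## Appendix D. Analysis of the Lower Bounds

### D.1 Technical lemmas

Scaling $F$ and $\ell$ together preserves $\alpha$ and $\kappa$, so we may choose $L$ freely. The first lemma is the usual indistinguishability argument.

**Lemma D.1.** *Let $(F,\ell)$ be a random instance with $F([n])+h([n])\le L$. Fix a deterministic reference answer for each set. Suppose that, for some $c_0\le0$ and $\Gamma>0$:*

1. *each fixed set receives its reference answer with probability at least $1-\epsilon$;*
2. *each reference answer corresponds to a cost of at least $c_0$;*
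3. *$aF(S_\star)-bh(S_\star)\le c_0-\Gamma$ always.*

*If an agent's rounds and evaluations total at most $Q$, then some instance forces $\mathbb ER^{a,b}(T)\ge T\bigl(\Gamma-(\Gamma+L)Q\epsilon\bigr)$.*

*Proof.* Fix the agent's random bits and run it on the reference answers. The at most $Q$ sets it plays or evaluates do not depend on the instance. With probability at least $1-Q\epsilon$, all of them receive their reference answers. The true run then coincides with this run and has regret at least $\Gamma$ per round. In every case, the regret is at least $-L$ per round. Average over the instance and the random bits. ∎

Both constructions use a slow ramp. For an integer $N\ge64$ and $r>0$, put $\delta=1/\ln N$ and
$$\sigma_r(s)=\min\{1,\ \delta\ln\max\{1,s/r\}\}.$$
It equals $0$ for $s\le r$ and $1$ for $s\ge Nr$. Moreover,
$$|\sigma_r(s')-\sigma_r(s)|\le\frac{\delta|s'-s|}{\max\{r,\min\{s,s'\}\}}.\tag{8}$$

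For the rest of D.1 and for D.2, let $r=\lfloor n/(2N^{14})\rfloor$ and $k=N^2r$. Two independent uniform $k$-subsets of $[n]$ have expected intersection at most $r/(2N^{10})$. By Hoeffding's (1963) inequality for sampling without replacement, their intersection exceeds $r/N^{10}$ with probability at most $\exp(-r/(2N^{22}))$. For fixed $N$, a union bound gives a family $\mathcal P$ of $e^{\Omega(n)}$ sets of size $k$ with
$$|P\cap P'|\le r/N^{10}\qquad\text{for distinct }P,P'\in\mathcal P.\tag{9}$$

Call $P\in\mathcal P$ *heavy for $S$* if $|S\cap P|>r/2$. Let $X(S)$ consist of the elements that lie in at least two heavy sets.

**Lemma D.2.** *If $|S|\le Nk$, then fewer than $4N^3$ sets are heavy for $S$, and $|X(S)|\le8r/N^4$.*

*Proof.* Given $4N^3$ heavy sets, inclusion–exclusion and (9) would give $|S|\ge2N^3r-8r/N^4>Nk$. There are thus at most $8N^6$ pairs of heavy sets, and (9) bounds $|X(S)|$. ∎

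We need to measure how much of each $P$ a set $S$ occupies, without letting one element affect many of these measures at once. To do so, we discount shared elements. Let $\rho_i(S)$ be the second largest of the numbers $|S\cap P|$ over $P\ni i$, or zero if $i$ lies in fewer than two sets. Define
$$\psi_i(S)=\min\{1,(2-2\rho_i(S)/r)_+\},\qquad s_P(S)=\sum_{i\in S\cap P}\psi_i(S),$$
$$\zeta_P(S)=\sigma_r(s_P(S)),\qquad\zeta_0(S)=\sigma_k(|S|).$$
Since $\psi_i(S)=1$ outside $X(S)$, Lemma D.2 gives
$$|S\cap P|-r\le s_P(S)\le|S\cap P|\qquad\text{if }|S|\le Nk.\tag{10}$$

**Lemma D.3.** *Let $S'=S\cup\{j\}$ with $j\notin S$ and $|S'|\le Nk$, and let $\Delta$ denote the change from $S$ to $S'$. Then*
$$(|S|+k)|\Delta\zeta_0|\le2\delta,\qquad\sum_{P\in\mathcal P}(|S\cap P|+r)|\Delta\zeta_P|\le6\delta.$$

*Proof.* The first bound follows from (8).

In the second sum, only sets with $|S'\cap P|>r$ contribute. Call them *active*; there are fewer than $4N^3$ of them. Each $\psi_i$ changes by at most $2/r$, and does not change outside $X(S')$. Hence
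$$|\Delta s_P|\le\psi_j(S')\chi_P(j)+16/N^4.$$
If $j$ lies in two active sets, then $\psi_j(S')=0$. It follows that
$$\sum_{P\text{ active}}|\Delta s_P|\le1+64/N\le2.$$
By (10), $|S\cap P|+r\le3\max\{r,\min\{s_P(S),s_P(S')\}\}$. Now apply (8). ∎

The last lemma is an instance of the construction of Balcan and Harvey (2018), with a direct proof. For $J\subseteq\mathcal P$, let $U_J=\bigcup_{P\in J}P$, and define
$$\phi(S,J)=|S\cup U_J|-(k-4Nr)|J|,\qquad\operatorname{rk}(S)=\min\Bigl\{Nk,\ \min_{|J|\le N^2}\phi(S,J)\Bigr\}.$$

**Lemma D.4.** *The function $\operatorname{rk}$ is a matroid rank function, and $\operatorname{rk}(P)\le4Nr$ for every $P\in\mathcal P$. Moreover,*
$$\phi(S,J)\ge|S\setminus U_J|+2Nr|J|\qquad\text{if }|J|\le2N^2.\tag{11}$$

*Proof.* By (9), $|U_J|\ge k|J|-\binom{|J|}2r/N^{10}$, which gives (11). Thus $\operatorname{rk}(\emptyset)=0$. All marginals of $\operatorname{rk}$ lie in $\{0,1\}$, and $J=\{P\}$ gives $\operatorname{rk}(P)\le4Nr$.

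It remains to prove the submodular inequality for $S$ and $S'$. If either has rank $Nk$, it follows from monotonicity. Otherwise, let $J$ and $J'$ attain their ranks. The function $\phi$ is a coverage function minus a modular function, so
$$\operatorname{rk}(S)+\operatorname{rk}(S')\ge\phi(S\cup S',J\cup J')+\phi(S\cap S',J\cap J').$$
The second term is at least $\operatorname{rk}(S\cap S')$. The first is at least $\operatorname{rk}(S\cup S')$, since either $|J\cup J'|\le N^2$ or (11) shows that it exceeds $Nk$. ∎

### D.2 Proof of Theorem 5.2

Choose $\lambda\in(1,\kappa)$ with $a\alpha/\lambda<b\lambda$, and take $\varepsilon_0$ from Proposition 5.1. The constant $N$ will be large in terms of $a,b,\alpha,\lambda,\kappa$.

**The reference instance.** Define
$$\omega_i^0(S)=\lambda^{-\max\{\zeta_0(S),\ \max_{P\ni i}\zeta_P(S)\}},\qquad h^0(S)=\sum_{i\in S}\omega_i^0(S),\qquad F^0(S)=\frac{|S|}\lambda+\operatorname{rk}(S),$$
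where an empty maximum is zero. We claim that
$$h^0\le F^0.\tag{12}$$

If $|S|\ge Nk$, every weight equals $1/\lambda$ and (12) is clear. Otherwise, let $W=\{i\in S:\omega_i^0(S)>1/\lambda\}$, so that $h^0(S)\le|S|/\lambda+|W|$. If $|S\cap P|\ge2Nr$, then $\zeta_P(S)=1$ by (10), and $W$ misses $P$. Hence $|W\cap P|\le2Nr$ for every $P$. By (11), $|W|\le\phi(S,J)$ whenever $|J|\le N^2$. Since also $|W|\le Nk$, we get $|W|\le\operatorname{rk}(S)$, which proves (12).

**The planted gain.** Draw $O$ uniformly from $\mathcal P$. For $i\notin O$, set $\omega_i=\omega_i^0$ and $v_i=1$. For $i\in O$, set
$$\xi_i=\max\Bigl\{\zeta_0,\ \max_{P\ni i,\,P\ne O}\zeta_P\Bigr\},\qquad\omega_i=\lambda^{(1-\zeta_0)\zeta_O-\xi_i},\qquad v_i=\lambda^{1-\xi_i}.$$
Condition (4) holds, and all weights $\omega_i$ lie in $[1/\lambda,\lambda]$.

We check (5). If $|S|\ge Nk$, then $\zeta_0=1$ and adding an element changes no $\omega_i$ or $v_i$. Otherwise, we use that $s\mapsto\lambda^s$ is $(\lambda\ln\lambda)$-Lipschitz on $[-1,1]$ and that $|O\cap P|\le r$ for $P\ne O$. By Lemma D.3, the left side of (5) is at most
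$$\lambda\ln\lambda\,\Bigl((2|S|+k)|\Delta\zeta_0|+\sum_P(|S\cap P|+r)|\Delta\zeta_P|\Bigr)\le10\,\delta\lambda\ln\lambda.$$
This is at most $\varepsilon_0/\lambda$ for large $N$. Thus $h(S)=\sum_{i\in S}\omega_i(S)$ is the gain of a loss with condition number at most $\kappa$.

At $S=O$, the only heavy set is $O$ itself. So $\zeta_O=1$ and all other ramps vanish, which gives
$$h(O)=\lambda k.\tag{13}$$

**The planted penalty.** Let $\theta=N^{-1/2}$ and define
$$F^1(S)=F^0(S)-\frac{1-\alpha}\lambda\Bigl(|S\cap O|-\frac{|S|}N-r\Bigr)_+,\qquad F=(1+\theta)F^1.$$
The marginals of $\lambda(F^1-\operatorname{rk})$ lie in $[\alpha,1]$ for elements of $O$, and in $[1,2-\alpha]\subseteq[1,1/\alpha]$ for other elements. So this function is nondecreasing and $\alpha$-weakly DR-submodular, and by Lemma D.4 so is $F$. If $\alpha=1$, then $F$ does not depend on $O$. Lemma D.4 also gives
$$F^1(O)\le(\alpha/\lambda+6\theta^2)k.\tag{14}$$

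**The benchmark.** For every set, $F^0-F^1\le(1-\alpha)k/\lambda$ and $h-h^0\le(\lambda-1/\lambda)k$. With (12), these imply $F^1-h\ge(\alpha/\lambda-\lambda)k$. By (13) and (14), $O$ therefore minimizes $F^1-h$ to within $6\theta^2k$.

Since $f=\theta F^1+(F^1-h)$ and $f(S_\star)\le f(O)$, we obtain $F^1(S_\star)\le F^1(O)+6\theta k$. Consequently,
$$aF(S_\star)-bh(S_\star)=(a-b)F(S_\star)+bf(S_\star)\le(a\alpha/\lambda-b\lambda+C\theta)k,$$
where $C$ depends only on $a$. Fix $N$ large enough that the right side is at most $-\Gamma$, where $\Gamma=\frac12(b\lambda-a\alpha/\lambda)k=\Theta(n)$.

**Indistinguishability.** Take $((1+\theta)F^0(S),h^0(S))$ as the reference answer. Its cost is nonnegative by (12). The true answer equals it whenever $|S|\ge Nk$ or $|S\cap O|\le r$. By Lemma D.2, a fixed set receives a different answer with probability at most $4N^3/|\mathcal P|=e^{-\Omega(n)}$.

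Finally, $F([n])+h([n])\le5n$. Lemma D.1 with $c_0=0$ and $L=5n$ proves the theorem. ∎

### D.3 Proof of Theorem 5.5

Fix $\lambda\in(1,\kappa)$ and take $\varepsilon_0$ from Proposition 5.1. Let $\gamma=b/4$. Choose $N$ so large that $\nu=\ln(1/\gamma)/\ln N$ satisfies $\nu\le\min\{1,\varepsilon_0\gamma\}$ and $4^\nu\le\sqrt\lambda$.

In this proof, $r=\gamma n/N$ and $\varphi(s)=\gamma^{\sigma_r(s)}$. Thus $\varphi$ equals $1$ on $[0,r]$, equals $(s/r)^{-\nu}$ on $[r,\gamma n]$, and equals $\gamma$ afterwards. It satisfies (8) with $\nu$ in place of $\delta$.

**The instance.** Let $O$ be a uniform subset of size $n/2$. Write $u(S)=|S\setminus O|$ and $s(S)=\min\{|S|,r+4u(S)\}$. For a large constant $B$, define $F(S)=Bu(S)$ and
$$(\omega_i(S),v_i(S))=\begin{cases}\bigl(\varphi(s(S)),\ \sqrt\lambda\,\varphi(r+u(S))\bigr),&i\in O,\\[2pt]\bigl(B+\varphi(s(S)),\ B+1\bigr),&i\notin O.\end{cases}$$

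The numbers $\max\{r,s(S)\}$ and $r+u(S)$ are within a factor $4$ of each other. Their images under $\varphi$ are therefore within a factor $\sqrt\lambda$, so (4) holds on $O$. It holds off $O$ once $B+1\le\lambda B$.

To check (5), consider the two kinds of added element.

- Adding $j\in O$ leaves $v$ unchanged. It changes $s(S)$ by at most one, and only if $s(S)=|S|$. The left side of (5) is then at most $\nu\le\varepsilon_0\gamma$.
- Adding $j\notin O$ changes $s(S)$ by at most four and $u(S)$ by one. The left side of (5) is at most $(4+\sqrt\lambda)\nu n/r$. This is independent of $n$, and is at most $\varepsilon_0B$ for large $B$.

Since $\omega_j\ge\gamma$ on $O$ and $\omega_j\ge B$ off $O$, condition (5) holds. Proposition 5.1 gives a loss whose net cost is
$$f(S)=-|S|\,\varphi(s(S)),$$
and we may take $L=(B+1)n$.

**The benchmark.** Subsets of $O$ have cost $-|S|$, so $f(O)=-n/2$. Consider any set with $u=u(S)\ge1$. If $|S|\le\gamma n$ or $s(S)\ge\gamma n$, then $f(S)\ge-\gamma n>-n/2$.

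Otherwise, $s(S)=r+4u<\gamma n$. On $[r,\gamma n]$, the function $1/\varphi$ is concave and rises from $1$ to at least $4$. Hence
$$1/\varphi(r+4u)\ge1+\frac{12u}{\gamma n}>1+\frac{2u}n.$$
Since $|S|\le n/2+u$, again $f(S)>-n/2$. Thus $S_\star=O$, and the benchmark is $-bn/2$ per round.

**Indistinguishability.** Take $-|S|\varphi(|S|)$ as the reference answer. It is always at least $-\gamma n$. The true answer differs only if $|S|>r+4u(S)$, which requires $|S|>r$ and $u(S)<|S|/4$. By Hoeffding's inequality, this has probability at most $e^{-r/8}=e^{-\Omega(n)}$. Lemma D.1 with $c_0=-\gamma n$ and $\Gamma=bn/4$ completes the proof. ∎
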